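# How far can smoothing along fibers improve a diffusion tensor field?

Claude

*Autonomous unpublished manuscript*

**Abstract:** Anisotropic smoothers for diffusion tensor imaging (DTI) lengthen their windows along the estimated leading eigenvector, on the premise that tensors vary little along fibers. We determine the value of this premise in its strongest form. The field is α-Hölder with 0 < α < 1, has a uniform eigenvalue gap, and is constant along straight fibers of bounded slope. It is observed at n voxels under Rician noise of fixed, known level. If the field extends to all of space with these properties, the sup-norm minimax rate is $(\log n/n)^{3\alpha/(4\alpha+8)}$ for the tensor and $(\log n/n)^{3\alpha/(5\alpha+7)}$ for the fiber direction, or the grid resolution $n^{-\alpha/3}$ when that is larger. The lower bounds come from twisted bundles. If the structure is assumed only within the scanned slab, and error is measured up to its end slices, both rates become $n^{-\alpha/(\alpha+3)}$ up to a logarithmic factor. A multi-stage anisotropic smoother attains this last rate up to the same factor.

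**AMS subject classifications:** Primary 62G08; secondary 62C20, 62P10.

**Keywords and phrases:** Diffusion MRI, anisotropic smoothing, minimax rate, line fibration.

## 1. Introduction

DTI assigns a positive definite matrix to each voxel of a specimen. In white matter its leading eigenvector follows the local fiber bundle. Neighboring bundles can differ sharply, while a single bundle changes slowly along its course. It is therefore natural to remove noise by averaging along fibers. The difficulty is that the direction of averaging is itself a feature of the field being estimated.

Carmichael, Chen, Paul and Peng (2013) compare tensor smoothers built from weighted Karcher means. Besides studying the choice of metric, they propose weights steered by a preliminary tensor estimate (their equation (33)). Their simulations show a benefit from this second stage, and they suggest further stages as a refinement. Related procedures are due to Chung et al. (2003) and Tabelow et al. (2008). We ask how much can be gained in this way, allowing any metric, any weights, and indeed any function of the raw data.

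Existing asymptotic theory for tensor and vector field smoothing (Koltchinskii et al., 2007; Yuan et al., 2012) does not exploit additional regularity along fibers. In general nonparametric problems, adapting to an unknown but fixed set of axes typically costs at most a logarithm; see Goldenshluger and Lepski (2009), Lepski and Rebelles (2020), and the lower bounds of Serdyukova (2026). Wu and Maggioni (2026) obtain rates governed by the reduced dimension for functions constant along the normal fibers of an unknown smooth manifold. These results suggest that a field constant along straight fibers should behave like a function of two variables, especially since its values reveal the fiber direction.

We show that this expectation fails in sup-norm, and we find the correct rates. The table lists the exponent of $1/n$, ignoring logarithms, for $1/2\le\alpha<1$, where the grid spacing plays no role. The first and last rows are the classical benchmarks of Stone (1982).

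| Assumption on the α-Hölder field | Target | Exponent |
|---|---|---|
| No fiber structure | either | $3\alpha/(6\alpha+9)$ |
| Straight fibers within the slab | either | $3\alpha/(3\alpha+9)$ |
| Straight fibers filling all of space | tensor | $3\alpha/(4\alpha+8)$ |
| Straight fibers filling all of space | direction | $3\alpha/(5\alpha+7)$ |
| Known parallel fibers | tensor | $3\alpha/(6\alpha+6)$ |

The third and fourth rows are our main result, and to our knowledge these exponents are new. Their source is that disjoint lines can twist past each other in a short region, leaving only a faint trace elsewhere. The matching upper bounds use the fact that a nonplanar family of lines filling space has a single handedness.

Section 2 describes the model. Section 3 analyzes multi-stage anisotropic smoothing. Section 4 states the minimax results, and Section 5 constructs the least favorable bundles. Section 6 discusses the limitations. Proofs are collected in the Appendix.

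## 2. Tensor estimation along fibers

### *DWI measurements*

Write points as $s=(x,t)$, with $x=(x_1,x_2)$. The voxels are the $n\asymp h^{-3}$ points of $h\mathbb Z^3\cap[-1,1]^3$. At each voxel, and for each direction $\mathbf q$ in a fixed finite set, we observe
$$\hat S_{\mathbf q}(s)=\big|(S_{\mathbf q}(s),0)+\sigma\varepsilon_{\mathbf q}(s)\big|,\qquad S_{\mathbf q}(s)=S_0\exp(-\mathbf q^TD(s)\mathbf q).$$
The noise vectors are independent $N(0,I_2)$. The constants $S_0,\sigma>0$ are known, and the matrices $\mathbf q\mathbf q^T$ span the symmetric matrices. Put $\nu=(\log n)/n$.

### *Classes of fields*

Fix $0<\lambda_-<\lambda_+$ and $0<g<\lambda_+-\lambda_-$. Let $\mathcal K$ consist of the tensors with eigenvalues in $[\lambda_-,\lambda_+]$, with $\lambda_1-\lambda_2\ge g$, and with leading eigenvector parallel to $(u,1)$ for some $u\in\mathbb R^2$, $|u|\le1$. We call $u$ the *slope* and write $W=(u,\operatorname{vec}D)\in\mathbb R^8$. This is a smooth function of $D$ near $\mathcal K$.

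Fix $0<\alpha<1$ and $L>0$. For an interval $I$, consider the fields $D:\mathbb R^2\times I\to\mathcal K$ satisfying
$$\|D(s)-D(s')\|\le L|s-s'|^\alpha,\qquad D\big(x+r\,u(x,t),\,t+r\big)=D(x,t)\quad(t+r\in I).$$
The lines in the second condition are the *fibers*. Distinct fibers are disjoint. Denote the class by $\mathcal F_1$ when $I=[-1,1]$ and by $\mathcal F_\infty$ when $I=\mathbb R$. By restriction, $\mathcal F_\infty\subset\mathcal F_1$.

With $\Omega=[-\frac12,\frac12]^2\times[-1,1]$, define
$$\mathcal R_n^D(\mathcal F)=\inf_{\hat D}\sup_{D\in\mathcal F}\mathbb E\sup_{s\in\Omega}\|\hat D(s)-D(s)\|,$$
and define $\mathcal R^u_n(\mathcal F)$ in the same way for the slope. Estimators and implicit constants may depend on all the fixed parameters above. Throughout, $n$ is sufficiently large.

### *Debiased voxel estimates*

Ordinary tensor fits are biased at a fixed noise level, so we first construct better inputs for smoothing. Let $\Gamma=2h\mathbb Z^3\cap[-1,1]^3$ and $N(R)=\#(R\cap\Gamma)$.

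**Proposition 2.1.** *There are statistics $Z(s)\in\mathbb R^8$, $s\in\Gamma$, and a constant $C_0$ with the following property. Uniformly over $D\in\mathcal F_1$, with probability $1-O(1/n)$,*
$$\Big|\sum_{s\in R\cap\Gamma}\big(Z(s)-W(s)\big)\Big|\le\Lambda(R):=C_0\sqrt{N(R)\log n}+(\log n)^{C_0}\tag{1}$$
*simultaneously for all intersections $R$ of at most 11 open or closed half-spaces.*

## 3. Multi-stage anisotropic smoothing

The windows of Carmichael et al. (2013) have aspect ratio $\sqrt{\lambda_1/\lambda_3}$, which is bounded on $\mathcal K$. We instead let the aspect ratio be the reciprocal of the current directional error. Iterating in this way is the structural adaptation idea of Hristache et al. (2001); see also Takeda et al. (2007).

Start with $\epsilon_{-1}=1$ and $\hat u_{-1}=0$. For $k\ge0$ put
$$\delta_k=(\nu\epsilon_{k-1})^{1/(2\alpha+3)},\qquad\epsilon_k=\delta_k^\alpha,\qquad\ell_k=\delta_k/\epsilon_{k-1}.$$
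At $s=(x,t)$, average $Z$ over the points $(x',t')\in\Gamma$ with
$$|t'-t|\le\ell_k,\qquad|x'-x-(t'-t)\hat u_{k-1}(s)|_\infty\le\delta_k.$$
Project the average onto the convex hull of the possible values of $W$. Call the result $\hat W_k(s)$, and its slope component $\hat u_k(s)$.

**Theorem 3.1.** *For $k=\lceil\log\log n\rceil$,*
$$\sup_{D\in\mathcal F_1}\mathbb E\sup_\Omega|\hat W_k-W|\lesssim\nu^{\alpha/(\alpha+3)}.$$

## 4. Minimax rates under different fiber geometries

### 4.1. Fibers filling all of space

**Theorem 4.1.** *For every $0<\alpha<1$,*
$$\mathcal R^D_n(\mathcal F_\infty)\asymp\max\big\{\nu^{3\alpha/(4\alpha+8)},\,n^{-\alpha/3}\big\},\qquad\mathcal R^u_n(\mathcal F_\infty)\asymp\max\big\{\nu^{3\alpha/(5\alpha+7)},\,n^{-\alpha/3}\big\}.$$
*One estimator attains both rates.*

For $\alpha>1/4$, the fiber direction can thus be estimated polynomially faster than the tensor from which it is computed.

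The estimator is a multiscale fit in the spirit of Nemirovski (1985). Enumerate a countable subset of $\mathcal F_\infty$ that is dense in the uniform norm on the cube. Select its first member that satisfies (1) with $2\Lambda$ in place of $\Lambda$, or a fixed member if none does. Its accuracy follows from a deterministic stability result.

**Proposition 4.1.** *There is a constant $C_1$ with the following property. Let $D,D'\in\mathcal F_\infty$ satisfy $|\sum_{R\cap\Gamma}(W-W')|\le3\Lambda(R)$ for all $R$ in Proposition 2.1. Let $\delta\in2h\mathbb Z$ satisfy $C_1h\le\delta\le n^{-1/5}$, and put*
$$\epsilon=\delta^\alpha,\qquad\tau=(\delta/\epsilon)^{2/3}.$$

*(a) If $C_1\nu\le\epsilon\delta^3/\tau=\delta^{(5\alpha+7)/3}$, then $\sup_\Omega|u-u'|\lesssim\epsilon$.*

*(b) If $C_1\nu\le\delta^4/\tau^2=\delta^{(4\alpha+8)/3}$, then $\sup_\Omega|W-W'|\lesssim\epsilon$.*

### 4.2. Fibers confined to the slab

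**Theorem 4.2.** *For every $0<\alpha<1$,*
$$n^{-\alpha/(\alpha+3)}\lesssim\mathcal R^u_n(\mathcal F_1),\ \mathcal R^D_n(\mathcal F_1)\lesssim\nu^{\alpha/(\alpha+3)}.$$

On this class, no choice of metric, weights or number of stages improves on Section 3 by more than a logarithmic factor.

## 5. Least favorable fiber bundles

Fix $\lambda_*\in(\lambda_-,\lambda_+-g)$. All our examples have the form
$$D=(\lambda_*+\theta)I_3+g\,\frac{(u,1)(u,1)^T}{1+|u|^2},\tag{2}$$
where $u$ and the scalar $\theta$ are uniformly small and constant along fibers. We describe them in rescaled coordinates $(X,T)$.

### 5.1. Twisted bundles

Let $J$ be rotation by $\pi/2$. For a large integer $M$, put $\varrho=M^{1/\alpha}$, and let $\gamma(y)$ be the length of
$$(-\infty,y]\cap\bigcup_{j=1}^M[j\varrho-2,\,j\varrho+2].$$
Let $B:\mathbb R^2\to\mathbb R^2$ be smooth and supported in the unit disc, with $\|\nabla B\|\le1/2$. With $P^j=(j\varrho,j\varrho)$, define
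$$G_0(P)=(\gamma(P_1),\gamma(P_2)),\qquad G_j(P)=G_0(P)+B(P-P^j)\quad(1\le j\le M).$$

**Proposition 5.1.** *For each $0\le j\le M$, the lines $T\mapsto P+TJG_j(P)$ partition $\mathbb R^3$. Their slope field $U_j$ is α-Hölder in $X$, uniformly in $j$, $M$ and $T$. The differences $U_j-U_0$ have disjoint supports, and in slice $T$ each support lies in a disc of radius $\sqrt{1+T^2}$. Along the line of $G_j$ that starts at $P^j+p$,*
$$U_j-U_0=\frac{JB(p)+TB(p)}{1+T^2}.\tag{3}$$

Two choices of $B$ produce the two exponents. Here $\chi\ge0$ is a small nonzero smooth bump.

*Flattened twist.* Take $B(p)=(0,\chi(p))$. Then
$$U_j-U_0=\chi(p)\,\frac{(-1,T)}{1+T^2}.\tag{4}$$
Only the second component decays slowly. Flattening the bundle in that coordinate makes this component hard to observe.

*Round twist.* Take $B(p)=\chi(p)p$ and put $V_j=JG_0(P^j)$. For $|p|\le1$ we have $U_j-V_j=(1+\chi)Jp$, and (3) gives
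$$|U_j-V_j|^2-|U_0-V_j|^2=\frac{(2\chi+\chi^2)|p|^2}{1+T^2}.\tag{5}$$
The level surfaces of these two functions are hyperboloids with different waists and the same asymptotic cones. If the eigenvalues are constant on these surfaces, changing the waists alters the eigenvalues at the core and hardly at all elsewhere.

### 5.2. Fans

Let $\chi_0(y)=(1-|y|)_+$, and define
$$F_0(P)=\max(-1,\min(P_1,1)),\qquad F_j(P)=F_0(P)+\tfrac12\chi_0(P_1)\chi_0(P_2-2j).$$
Each $F_j$ is bounded and nondecreasing in $P_1$. Hence the rays $T\mapsto(P_1+TF_j(P),P_2)$ partition $\{T\ge0\}$. Write $(U_j,0)$ for their slopes. On the rays with $|P_1|\le1$ we have $U_0=X_1/(1+T)$. Therefore, along the ray of $F_j$ that starts at $P$,
$$U_j-U_0=\frac{F_j(P)-F_0(P)}{1+T}.\tag{6}$$
These rays would collide if extended backwards, so fans are available in $\mathcal F_1$ but not in $\mathcal F_\infty$.

## 6. Discussion

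Our lower bounds apply to every larger class, including classes that allow curved fibers or variation along fibers. The twisted examples differ near the center of the scan, so Theorem 4.1 is not a boundary effect. The round twist also changes mean diffusivity and fractional anisotropy by the same order as the tensor. The lower bound $\nu^{3\alpha/(4\alpha+8)}$ therefore holds for both of these summaries.

The upper bounds are proved for straight fibers and known model parameters. We do not claim that the estimator of Theorem 4.1 is efficiently computable. The lower bound in Theorem 4.2 arises at an end slice of the scan. Its logarithmic gap remains open, as does the exact rate for $\mathcal F_1$ away from the end slices.

## 7. Appendix

### 7.1. Proofs of Proposition 2.1 and Theorem 3.1

*Proof of Proposition 2.1.* Let $Y(s)=(S_{\mathbf q}(s)^2)_{\mathbf q}$. Log-linear inversion and the eigenvalue gap give a smooth, compactly supported $\Phi$ with $\Phi(Y)=W$ for all tensors in $\mathcal K$.

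Estimate $Y(s)$ by averaging $\hat S_{\mathbf q}^2-2\sigma^2$ over the voxels outside $\Gamma$ within distance $n^{-1/6}$ of $s$. There are $\gtrsim n^{1/2}$ such voxels. By Bernstein's inequality, this pilot has uniform error $O(n^{-\alpha/6})$ with probability $1-O(1/n)$. Condition on pilot data for which this holds.

Expand $\Phi$ about the pilot to degree $\lceil6/\alpha\rceil$. The Taylor polynomial has bounded coefficients and error $O(1/n)$ at $Y(s)$. Now $\mathbb E\hat S_{\mathbf q}^{2k}$ is a known monic polynomial of degree $k$ in $S_{\mathbf q}^2$. By triangular inversion and independence across $\mathbf q$, each monomial in $Y(s)$ has an unbiased estimator that is a polynomial in the data at $s$. Substituting these estimators defines $Z(s)$.

The $Z(s)$ are conditionally independent, with bounded variances and biases $O(1/n)$. Truncation at a suitable power of $\log n$ changes each with probability $O(n^{-10})$, and changes its mean by $O(n^{-5})$. The sets $R$ cut out only $n^{O(1)}$ subsets of $\Gamma$. Bernstein's inequality and a union bound give (1). ∎

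*Proof of Theorem 3.1.* Solving the recursion gives
$$\epsilon_k=\nu^{a_k},\qquad a_k=\frac{\alpha}{\alpha+3}\Big[1-\Big(\frac\alpha{2\alpha+3}\Big)^{k+1}\Big].$$
Thus $h\ll\nu^{1/(\alpha+3)}\le\delta_k\le\ell_k\le\delta_k^{1-\alpha}=o(1)$. Each window contains $\gtrsim n\delta_k^2\ell_k$ points, which is at least a positive power of $n$.

Work on the event (1), which covers data-dependent windows. The stochastic error at stage $k$ is $O(\sqrt{\nu/(\delta_k^2\ell_k)})=O(\epsilon_k)$. Put $q_k=\sup_\Omega|\hat W_k-W|/\epsilon_k$ and $q_{-1}=1$. Every point of the window is within $(2+q_{k-1})\delta_k$ of the true fiber through its center. Hence
$$q_k\le C(2+q_{k-1})^\alpha+C.$$
Since $\alpha<1$, the $q_k$ are uniformly bounded. Since $\alpha/(2\alpha+3)<1/5$, the stated $k$ gives $\epsilon_k\lesssim\nu^{\alpha/(\alpha+3)}$. The complementary event contributes $O(1/n)$ to the risk. ∎

### 7.2. Two geometric lemmas

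Regard a line as an affine map $k:\mathbb R\to\mathbb R^2$ with slope $\dot k$. Write $x\times y=x_1y_2-x_2y_1$ and
$$\omega(k,l)=(k(t)-l(t))\times(\dot k-\dot l).$$
This is the classical reciprocal product of two lines. It does not depend on $t$, it is a quadratic form in $k-l$, and it vanishes exactly when the lines meet or are parallel.

Call a field *planar* if its slopes lie on a line in $\mathbb R^2$. Call it *right-handed* if $\omega\ge0$ for all pairs of fibers, and *left-handed* if $\omega\le0$ for all pairs. The next lemma is closely related to the structure theory of line fibrations in Salvai (2009) and Harrison (2021). We include a direct proof.

**Lemma 7.1.** *Every field in $\mathcal F_\infty$ is planar, right-handed or left-handed.*

*Proof.* Suppose the field is not planar. Fix a fiber $k$ with slope $v$, and let $E=\{x:u(x,0)\ne v\}$. If $x\in E$, then $x+t(u(x,0)-v)\in E$ for every $t$. Otherwise the fibers from these two points would meet in slice $t$.

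So $E$ is a union of lines, and by nonplanarity two of them are not parallel. Hence $E$ is connected, and $\omega(k,\cdot)$ has a single sign on the fibers not parallel to $k$. Two nonparallel fibers have the same sign by symmetry of $\omega$. Two parallel fibers have the same sign by comparison with a third. ∎

For $A\ge100$, let $\mathcal S=[-A,A]^2$ and $\mathcal V=\{(\xi,r):0\le\xi\le r\le2\}$.

**Lemma 7.2.** *Let $\phi$ be continuous on $\mathcal S$, and let $\zeta>0$. Call a line $\xi=\xi_*+\kappa r$ a ruling if $\phi$ oscillates by at most $\zeta$ on its part in $\mathcal S$. Suppose that $\xi=0$ is a ruling, that every point of $\mathcal V$ lies on a ruling, and that $|\phi(r,r)-\phi(0,0)|\le H$ for $0\le r\le2$. Then, for an absolute constant $C_*$,*
$$\Big|\int_0^1\phi(\xi,\xi+b)\,d\xi-\int_0^1\phi(r,r)\,dr\Big|\le C_*\Big(\zeta+\frac HA\Big)\qquad(0\le b\le1).$$

*Proof.* We may assume $\phi(0,0)=0$. Put $r_0=0$, and let $r_{i+1}$ be the first $r\in(r_i,2]$ with $|\phi(r,r)-\phi(r_i,r_i)|=3\zeta$. This sequence stops at some $r_k$. Let $\xi=y_i(r)$ be a ruling through $(r_i,r_i)$, with slope $\kappa_i$, taking $y_0=0$. Consecutive rulings cannot meet in $\mathcal S$.

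An affine function that is nonnegative on $[-A,A]$ and whose graph meets $\mathcal V$ has slope at most $3/A$ in absolute value. Its graph over $[-A,A]$ then lies in $\mathcal S$. By induction,
$$0=y_0<y_1<\dots<y_k\ \text{ on }[-A,A],\qquad|\kappa_i|\le3/A.$$

Let $w=(\xi,\xi+b)$, with $0\le\xi\le1$, lie between $y_i$ and $y_{i+1}$, or beyond $y_i$ if $i=k$. Its ruling either meets one of these bounding rulings in $\mathcal S$, or stays in the same strip. In the second case its slope is at most $3/A$ in absolute value, so it meets the diagonal between $r_i$ and $r_{i+1}$, where $r_{k+1}=2$. In both cases
$$|\phi(w)-\phi(r_i,r_i)|\le5\zeta.\tag{7}$$

Define $\xi_i$ by $y_i(\xi_i+b)=\xi_i$, and put $d_i=y_{i+1}-y_i$. Then
$$(1-\kappa_{i+1})(\xi_{i+1}-\xi_i)=d_i(\xi_i+b),\qquad(1-\kappa_{i+1})(r_{i+1}-r_i)=d_i(r_i).$$
Since $d_i$ is affine and positive on $[-A,A]$, we have $|d_i(r)/d_i(0)-1|\le4/A$ for $|r|\le4$. Let $\rho$ be piecewise linear, with $\rho(r_i)=\xi_i$ and slope 1 after $r_k$. It follows that $\rho'=1+O(1/A)$ and $\rho^{-1}(1)<2$. By (7),
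$$\int_0^1\phi(\xi,\xi+b)\,d\xi=\int_0^{\rho^{-1}(1)}\phi(r,r)\rho'(r)\,dr+O(\zeta).$$
Replacing $\rho'$ and $\rho^{-1}(1)$ by 1 costs $O(H/A)$. ∎

From now on, fix $A=\max(100,12C_*)$.

### 7.3. Proof of Proposition 4.1

Implicit constants in this subsection do not depend on $C_1$. We use the relations
$$\tau^3=\delta^2/\epsilon^2,\qquad\delta/\tau\le\epsilon,$$
and the fact that $\tau$ and $\delta/\tau$ are bounded by negative powers of $n$.

*Consequences of the hypothesis.* Let $R$ lie in the cube and be an intersection of at most 10 half-spaces. Suppose it contains a ball of radius $\gtrsim\delta$ and has volume $|R|\gtrsim\delta^2\tau$. For large $C_1$, the ball has radius at least $4h$. The cells of $\Gamma$ that meet the half-size copy of $R$, shrunk about the center of the ball, then have their centers in $R$. Thus $N(R)\gtrsim n|R|\gtrsim\tau/\delta$.

For affine $\psi:\mathbb R^3\to\mathbb R^8$, write the positive and negative parts of each coordinate as integrals of indicators of half-spaces. The hypothesis gives
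$$\Big|\frac1{N(R)}\sum_{R\cap\Gamma}\psi\cdot(W-W')\Big|\lesssim\sup_R|\psi|\,\sqrt{\nu/|R|}.\tag{8}$$

Under the assumption of (b), apply (8) to a tube $\{x-l(t)\in[0,\delta)^2,\ t\in I\}$ in the cube, where $|\dot l|\le2$ and $|I|=\tau$. All its lattice slices contain the same number of points. Comparing the sum with an integral therefore costs $O(\epsilon+h/\tau)=O(\epsilon)$. Since $\nu/(\delta^2\tau)\le\epsilon^2$,
$$\Big|\frac1\tau\int_I(W-W')(l(t),t)\,dt\Big|\lesssim\epsilon.\tag{9}$$

*Local flatness.* Fix $z\in[-0.6,0.6]^2\times[-1,1]$. Reflecting $t$ if necessary, assume that $z$ is in the lower half of the cube, and take it as the origin. We also use shears $x\mapsto x-tv$ with $|v|\le1$, and isometries of the $x$-plane. These preserve volumes and distances within slices, and preserve $\omega$ up to an overall sign. Differences of slopes remain at most 2. All the test regions below lie in the original cube.

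Let $a,a'$ be lines with $a(0)=a'(0)$ and $\eta=|\dot a'-\dot a|>0$. Parametrize their plane by
$$\Xi(\xi,r)=\big(a(\tau r)+\tau\xi(\dot a'-\dot a),\ \tau r\big),$$
so that $a$ is $\xi=0$ and $a'$ is $\xi=r$. Say that a line $\xi=\xi_*+\kappa r$ *follows* $D$ if the image of its part in $\mathcal S$ stays, slice by slice, within $O(\delta)$ of one fiber of $D$. Then $W$ oscillates by $O(\epsilon)$ on that image. Say that $D$ is *flat for* $(a,a')$ if $\xi=0$ follows $D$, and every point of $\mathcal V$ lies on a line that follows $D$.

**Lemma 7.3.** *Let $\delta/\tau\le\eta_0\le1$ and $C_1\nu\le\eta_0\delta^3/\tau$. For large $C_1$, one of the following holds.*

*(i) There are points $p,p'$ in the slice of $z$, within $\delta$ of $z$, with $|u(p)-u'(p')|\lesssim\eta_0$.*

*(ii) There are lines $a,a'$ of slope at most 2, meeting in that slice within $\delta$ of $z$, such that $\eta\ge\eta_0$, $D$ is flat for $(a,a')$, and $D'$ is flat for $(a',a)$.*

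*Proof.* By Lemma 7.1 there are four cases.

**Case 1: both fields are planar.** A planar field is fibered by parallel planes, and within each plane its fibers are parallel. Let $\mathbb D$ be the disc of radius $\delta$ about $z$ in its slice. On the slab formed by the planes meeting $\mathbb D$, the slope $u$ takes its values in the segment $u(\mathbb D)$. The same holds for $u'$ and its slab.

Let $\eta$ be the distance between the two segments. By convex separation, some unit vector $e$ satisfies $e\cdot(u'-u)\ge\eta$ on the intersection of the slabs, provided $\eta>0$. The central planes share a line through $z$. So the part of the intersection in $\{|x|_\infty\le1/5,\ 0\le t\le1/5\}$ has volume $\gtrsim\delta^2$ and inradius $\gtrsim\delta$. By (8), $\eta\lesssim\sqrt\nu/\delta\le\eta_0$. This is (i).

**Case 2: the fields have opposite handedness.** Arrange that $D$ is right-handed, $u(z)=0$ and $u'(z)=v=(\eta,0)$. At every point,
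$$x\times u\ge0,\qquad(x-tv)\times(u'-v)\le0.$$
Hence $x\times(u-u')\ge\eta(x_2-tu_2')$. This is at least $\eta/40$ on the box
$$|x_1|\le\tfrac1{10},\qquad\tfrac1{20}\le x_2\le\tfrac1{10},\qquad0\le t\le\tfrac1{80}.$$
By (8), $\eta\lesssim\sqrt\nu\le\eta_0$, which is (i).

**Case 3: exactly one field is planar.** Arrange that $u_2'\equiv0$ and that $D$ is right-handed. Let $m$ be a fiber of $D$, of slope $v$, passing within $20\tau$ of $z$. We claim that $|v_2|\le\delta/\tau$.

With $y=x-m(t)$, handedness gives $y_1(u_2-v_2)\ge y_2(u_1-v_1)$. Hence $\operatorname{sgn}(v_2)(u_2-u_2')\ge|v_2|/2$ on
$$\tfrac1{20}\le\operatorname{sgn}(v_2)\,y_1\le\tfrac1{10},\qquad|y_2|\le|v_2|/80,\qquad0\le t\le\tfrac1{10}.$$
If the claim failed, (8) would give $\delta^3/\tau^3\le|v_2|^3\lesssim\nu\le\delta^3/\tau$. This is impossible because $\tau\to0$.

Let $a,a'$ be the projections onto $\{x_2=0\}$ of the two fibers through $z$. If $\eta<\eta_0$, then (i) holds. Otherwise, by the claim, the projection of each fiber through $\Xi(\mathcal V)$ follows its field, and (ii) holds.

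**Case 4: the fields have the same handedness.** Arrange that both are right-handed. We first find one fiber from each field that together form a left-handed pair.

On the disc $|p|\le\delta/2$, put $\Delta(p)=u(p,0)-u'(-p,0)$. Apply Brouwer's theorem to the map sending $p$ to the point of the disc nearest to $p+J\Delta(p)$. At a fixed point, either $\Delta=0$, or $|p|=\delta/2$ and $p\times\Delta=-|p||\Delta|$.

If $\eta:=|\Delta(p)|<\eta_0$, then (i) holds. Otherwise let $f$ be the $D$-fiber through $p$, and $f'$ the $D'$-fiber through $-p$. After an orientation-preserving change of frame,
$$f(t)=(0,0),\qquad f'(t)=(\eta t,\delta),\qquad\omega(f,f')=-\delta\eta.$$
Take $a=f$ and $a'(t)=(\eta t,0)$. Let $m$ be a $D$-fiber of slope $v$ with $m(t_*)=(x_*,0)$, where $0<x_*\le\eta t_*$ and $t_*\le2\tau$. Handedness gives $v_2\ge0$, and
$$\omega(m,f)=x_*v_2\le2\eta\tau v_2,\qquad\omega(m,f')=(x_*-\eta t_*)v_2+\delta(v_1-\eta)\le\delta|v_1|.$$
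We claim that
$$v_2\le\frac\delta\tau\Big(1+\frac{|v_1|}\eta\Big).\tag{10}$$

Suppose not, and put $\beta=\delta/(72\tau v_2)$. Then $\beta\le1/72$ and $\beta|v_1|\le\eta/72$. Consider the lines
$$l=b_0f+b_1m+b_2f',\qquad0\le b_1\le\beta,\quad\tfrac13\le b_2\le\tfrac12,\quad b_0=1-b_1-b_2.$$
If a $D$-fiber $k$ meets $l$, then $\omega(k,l)=0$. Since $\omega$ is a quadratic form, this implies
$$b_0\omega(k,f)+b_1\omega(k,m)+b_2\omega(k,f')=b_0b_1\omega(f,m)+b_0b_2\omega(f,f')+b_1b_2\omega(m,f').$$
The first two terms on the left are nonnegative. Therefore
$$\omega(k,f')\le6\beta\eta\tau v_2-\frac{\delta\eta}3+\beta\delta|v_1|\le-\frac{\delta\eta}6.\tag{11}$$

The lines $l$ cover the region
$$R=\Big\{\tfrac1{20}\le t\le\tfrac1{10},\quad0.36\,\eta t\le x_1\le0.47\,\eta t,\quad\delta\le x_2\le\frac{\delta t}{100\tau}\Big\}.$$
To see this, write $\beta m(t)=(\mu_1,\mu_2)$. For these $t$ we have $|\mu_1|\le\eta t/50$ and $\mu_2\ge\delta t/(100\tau)$. Given a point of $R$ and a value of $b_2$, the choice $b_1=\beta(x_2-b_2\delta)/\mu_2\in[0,\beta]$ matches the second coordinate. The error in the first coordinate changes sign as $b_2$ runs from $1/3$ to $1/2$.

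Thus (11) holds for the $D$-fiber through every point of $R$. On the other hand, $\omega(k',f')\ge0$ for every $D'$-fiber $k'$. Subtracting gives
$$(x-f'(t))\times(u'-u)\ge\delta\eta/6\qquad\text{on }R.$$
Since $\eta\ge\delta/\tau$, we have $|x-f'(t)|\lesssim\eta$ on $R$, and $R$ has volume $\asymp\eta\delta/\tau$ and inradius $\gtrsim\delta/\tau$. Now (8) gives $\eta\delta^3/\tau\lesssim\nu$. For large $C_1$ this contradicts the hypothesis, which proves (10).

While the projection of $m$ onto $\{x_2=0\}$ lies in $\Xi(\mathcal S)$, we have $|t-t_*|\le2A\tau$ and $|v_1||t-t_*|\le2A\eta\tau$. By (10), it is then within $4A\delta$ of $m$. So $D$ is flat for $(a,a')$.

Finally, the change of frame $x\mapsto(\eta t,\delta)-x$ preserves $\omega$ and exchanges $f$ and $f'$. The same argument therefore applies to $D'$ in the plane $\{x_2=\delta\}$. Translating that plane by $\delta$ shows that $D'$ is flat for $(a',a)$. ∎

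*Proof of part (a).* Let $z\in\Omega$, and apply Lemma 7.3 with $\eta_0=\epsilon$. In case (i), the Hölder condition finishes the proof.

In case (ii), put $e=(\dot a'-\dot a)/\eta$. A line that stays within $O(\delta)$ of a fiber for a duration $\tau$ has the slope of that fiber up to $O(\delta/\tau)=O(\epsilon)$. In particular, $u=\dot a+O(\epsilon)$ at $z$ and along $a$ for $|t|\le A\tau$.

Take a point of $\mathcal V$ and a line through it, of slope $\kappa$, that follows $D$. If $|\kappa|\ge1/10$, the line meets $\xi=0$ inside $\mathcal S$, so $u=\dot a+O(\epsilon)$ at the point. Otherwise it crosses $\mathcal S$ from $r=-A$ to $r=A$, so $u=\dot a+\kappa\eta e+O(\epsilon)$ there. The same reasoning applies to $u'$. Hence
$$e\cdot(u'-u)\ge\tfrac45\eta-O(\epsilon)$$
on a prism of thickness $\delta$ over $\Xi(\mathcal V)$. This prism has volume $\gtrsim\epsilon\tau^2\delta$ and inradius $\gtrsim\delta$. Since $\nu\le\epsilon\delta^3/\tau=\epsilon^3\tau^2\delta$, inequality (8) gives $\eta\lesssim\epsilon$. Finally, $|u(z)-u'(z)|\le\eta+O(\epsilon)$. ∎

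*Proof of part (b).* Start at any point of $\Omega$ where $|W-W'|\ge\epsilon$. Whenever some point of the cube within distance $20\tau$ has more than twice the current difference, move to it. This stops after $O(\log n)$ moves, of total length $o(1)$. Call the last point $z$, and its difference $K$. It suffices to prove $K\lesssim\epsilon$.

Apply Lemma 7.3 with $\eta_0=\delta/\tau$. In case (i), the two fibers stay within $O(\delta)$ of each other for $0\le t\le\tau$. Along either one, $W-W'$ equals $(W-W')(z)+O(\epsilon)$. So (9) gives $K\lesssim\epsilon$.

In case (ii) we average along the two lines in both orders. This is an approximate form of the commutation device of Goldenshluger and Lepski (2009). Let $\phi$ and $\phi'$ be the components of $W\circ\Xi$ and $W'\circ\Xi$ along $(W-W')(z)/K$. Then
$$\phi(0,0)-\phi'(0,0)=K+O(\epsilon).$$
On the diagonal of $\mathcal V$, $\phi'$ varies by $O(\epsilon)$ and $|\phi-\phi'|\le2K$. Thus Lemma 7.2 applies to $\phi$ with $\zeta=O(\epsilon)$ and $H=3K+O(\epsilon)$. Combining it with (9) along $a'$ gives
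$$\Big|\iint_{[0,1]^2}\phi(\xi,\xi+b)\,d\xi\,db-\phi'(0,0)\Big|\le\frac{3C_*K}A+O(\epsilon).$$
The same argument applies to $(\xi,r)\mapsto\phi'(r-\xi,r)$, using (9) along $a$. After exchanging $\xi$ and $b$, it gives
$$\Big|\iint_{[0,1]^2}\phi'(\xi,\xi+b)\,d\xi\,db-\phi(0,0)\Big|\le\frac{3C_*K}A+O(\epsilon).$$
The two double integrals differ by $O(\epsilon)$, by (9) on each line $\xi=\text{const}$. Hence $K\le6C_*K/A+O(\epsilon)\le K/2+O(\epsilon)$. ∎

### 7.4. Proof of Proposition 5.1

Write $\Delta$ for differences between two lines of one family, taken in a common slice. Since $J\Delta G_j\perp\Delta G_j$,
$$|\Delta X|\,|\Delta G_j|\ge\Delta X\cdot\Delta G_j=\Delta P\cdot\Delta G_j.\tag{12}$$
The derivative of $G_j$ is either diagonal with entries in $\{0,1\}$, or within $1/2$ of the identity. In both cases $y\cdot\nabla G_j\,y\ge\frac29|\nabla G_j\,y|^2$. Integrating along a segment and using Jensen's inequality gives $\Delta P\cdot\Delta G_j\ge\frac29|\Delta G_j|^2$.

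By (12), $|\Delta G_j|\le\frac92|\Delta X|$. In particular, $P\mapsto X$ is injective in each slice. It is surjective by Brouwer's theorem, since $G_j$ is bounded. So $U_j$ is well defined and uniformly Lipschitz in $X$.

Next, $|\gamma(y)-\gamma(y')|\le8|y-y'|^\alpha$. Indeed, the left side is at most $\min(|y-y'|,8)$ when $|y-y'|\le\varrho$, and is always at most $4M=4\varrho^\alpha$. Since $\gamma$ is nondecreasing, $\Delta P\cdot\Delta G_0\gtrsim|\Delta G_0|^{1+1/\alpha}$. By (12), $|\Delta U_0|\lesssim|\Delta X|^\alpha$.

The families for $G_j$ and $G_0$ share all lines starting outside the unit disc about $P^j$. The lines starting inside that disc therefore fill the same set in both families. In slice $T$ this set is
$$P^j+TV_j+(I+TJ)\{|p|\le1\},$$
a disc of radius $\sqrt{1+T^2}$. These sets are disjoint for different $j$.

If the perturbed line from $P^j+p$ meets the unperturbed line from $P^j+p_0$ in slice $T$, then $(I+TJ)(p_0-p)=TJB(p)$. Thus
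$$U_j-U_0=J(p+B(p)-p_0)=J(I+TJ)^{-1}B(p),$$
which is (3). This difference is uniformly bounded and Lipschitz in $X$, hence α-Hölder. So $U_j$ is α-Hölder too. ∎

### 7.5. Proofs of Theorem 4.1 and Theorem 4.2

*Upper bounds.* For Theorem 4.2, use Theorem 3.1. For Theorem 4.1, on the event (1) the enumeration contains a member satisfying the selection rule. The selected field and the true field then satisfy the hypothesis of Proposition 4.1. Apply part (a) with $\delta$ a large multiple of $\max(\nu^{3/(5\alpha+7)},h)$, and part (b) with $\delta$ a large multiple of $\max(\nu^{3/(4\alpha+8)},h)$, rounding up to $2h\mathbb Z$. The complementary event contributes $O(1/n)$.

*Reduction of the lower bounds.* Taking magnitudes cannot increase Kullback–Leibler divergence. Hence for two fields of the form (2),
$$\mathrm{KL}(\mathbb P_j,\mathbb P_0)\lesssim\sum_{\text{voxels}}\big(|u_j-u_0|^2+|\theta_j-\theta_0|^2\big).\tag{13}$$
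We use Fano's method in the following form (Tsybakov, 2009, Theorem 2.5). If $M+1$ parameters are pairwise $d$-separated, $M\to\infty$, and
$$\frac1M\sum_{j=1}^M\mathrm{KL}(\mathbb P_j,\mathbb P_0)\le\tfrac1{10}\log M,$$
then the minimax risk is $\gtrsim d$.

Separation in $u$ or $\theta$ implies comparable separation in $D$. The Hölder condition need only be checked within slices, because our fields are constant along lines of bounded slope. Below, $c>0$ is a sufficiently small constant and $\epsilon=c\delta^\alpha$.

*Twisted bundles.* Put $\tau=(\delta/\epsilon)^{2/3}$, $t=\tau T$ and $M=\lfloor n^{\alpha^2/20}\rfloor$. In both constructions $\delta\le\nu^{1/4}$, so $\epsilon M\varrho\to0$. Consequently the slopes tend to zero uniformly, and all the cores lie in $\Omega$.

Translate all the fields by one uniformly distributed vector in $[0,h]^3$. For some value of this vector, the average over $j$ of (13) is $O(n\mathcal E)$, where
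$$\mathcal E=\max_j\int_{|t|\le2}\big(|u_j-u_0|^2+|\theta_j-\theta_0|^2\big)\,dx\,dt.$$

For the direction, use the flattened twist with
$$\delta=\nu^{3/(5\alpha+7)},\qquad x=(\epsilon\tau X_1,\ \delta X_2),\qquad u_j=(\epsilon U_{j,1},\ \delta U_{j,2}/\tau),\qquad\theta_j=0.$$
Since $\epsilon\tau\ge\delta$, Proposition 5.1 gives a Hölder constant $O(\epsilon/\delta^\alpha)=O(c)$. So the fields belong to $\mathcal F_\infty$. By (4) at $T=0$ and disjointness of the supports, their slopes are pairwise separated by $\gtrsim\epsilon$. Moreover,
$$\mathcal E\lesssim\epsilon\tau^2\delta\int_{|T|\le2/\tau}\frac{\epsilon^2+\delta^2T^2/\tau^2}{1+T^2}\,dT\lesssim\epsilon\tau^2\delta\Big(\epsilon^2+\frac{\delta^2}{\tau^3}\Big)=2c^{5/3}\nu.$$
Since $\log M\asymp\log n$, Fano's method gives $\mathcal R_n^u(\mathcal F_\infty)\gtrsim\nu^{3\alpha/(5\alpha+7)}$.

For the tensor, use the round twist with
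$$\delta=\nu^{3/(4\alpha+8)},\qquad x=\delta X,\qquad u_j=\delta U_j/\tau,\qquad\theta_j=\epsilon\,\Theta(U_j),$$
where $\Theta(U)=\min\{1,\min_i|U-V_i|^2\}$. This function is 2-Lipschitz, so the fields again belong to $\mathcal F_\infty$.

The points $V_i$ are more than 4 apart, and $|B(p)|\le(1-|p|)/2$ in the unit disc. Hence, wherever $U_j\ne U_0$, both values lie within distance 1 of $V_j$, and $(\theta_j-\theta_0)/\epsilon$ equals (5). The $\theta_j$ are therefore pairwise separated by $\gtrsim\epsilon$. By (3) and (5),
$$\mathcal E\lesssim\delta^2\tau\int_{|T|\le2/\tau}\Big(\frac{\epsilon^2}{1+T^2}+\frac{\delta^2}{\tau^2}\Big)dT\lesssim\delta^2\tau\Big(\epsilon^2+\frac{\delta^2}{\tau^3}\Big)=2c^{4/3}\nu.$$
This gives $\mathcal R_n^D(\mathcal F_\infty)\gtrsim\nu^{3\alpha/(4\alpha+8)}$.

*Grid resolution.* With $\theta=0$, the slope fields $u=0$ and $u=(c\operatorname{dist}(x_2,h\mathbb Z)^\alpha,0)$ define two members of $\mathcal F_\infty$. They agree at every voxel and are separated by $\gtrsim h^\alpha\asymp n^{-\alpha/3}$. This completes the proof of Theorem 4.1. ∎

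*Fans.* Use the construction of Section 5.2 with
$$\delta=n^{-1/(\alpha+3)},\qquad M=\lfloor1/(8\delta)\rfloor,\qquad x=\delta X,\qquad T=\epsilon(t+1)/\delta,$$
and set $u_j=(\epsilon U_j,0)$ and $\theta_j=0$.

Consider two points of a slice with $\Delta U_j>0$. If $\Delta P_1\le0$, monotonicity gives $\Delta U_j\le|\Delta X_2|/2$. Otherwise $0<\Delta P_1\le\Delta X_1$, and $\Delta U_j\le\frac32|\Delta X_1|+\frac12|\Delta X_2|$. Thus $U_j$ is uniformly bounded and Lipschitz in $X$, and the fields belong to $\mathcal F_1$. At $t=-1$ their slopes are pairwise separated by $\epsilon/2$.

In slice $T$, the difference (6) is supported on $\{|X_1|\le1+T,\ |X_2-2j|\le1\}$. Since $\delta\ge h$, this set contains $O((1+T)\delta^2/h^2)$ voxels. Hence (13) is at most a constant times
$$\frac{\epsilon^2\delta^2}{h^2}\sum_{0\le k\le2/h}\frac1{1+kh\epsilon/\delta}\lesssim n\epsilon\delta^3\log n=c\log n.$$
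Fano's method gives the lower bound $n^{-\alpha/(\alpha+3)}$ for both targets. This proves Theorem 4.2. ∎

## References

- CARMICHAEL, O., CHEN, J., PAUL, D., AND PENG, J. (2013). Diffusion tensor smoothing through weighted Karcher means. *Electronic Journal of Statistics*, 7:1913–1956.
- CHUNG, M. K., LAZAR, M., ALEXANDER, A. L., LU, Y., AND DAVIDSON, R. (2003). Probabilistic connectivity measure in diffusion tensor imaging via anisotropic kernel smoothing. Technical report, University of Wisconsin, Madison.
- GOLDENSHLUGER, A. AND LEPSKI, O. (2009). Structural adaptation via $L_p$-norm oracle inequalities. *Probability Theory and Related Fields*, 143:41–71.
- HARRISON, M. (2021). Fibrations of $\mathbb R^3$ by oriented lines. *Algebraic & Geometric Topology*, 21. arXiv:1911.06804.
- HRISTACHE, M., JUDITSKY, A., AND SPOKOINY, V. (2001). Direct estimation of the index coefficient in a single-index model. *Annals of Statistics*, 29:595–623.
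- KOLTCHINSKII, V., SAKHANENKO, L., AND CAI, S. (2007). Integral curves of noisy vector fields and statistical problems in diffusion tensor imaging: nonparametric kernel estimation and hypotheses testing. *Annals of Statistics*, 35:1576–1607.
- LEPSKI, O. V. AND REBELLES, G. (2020). Structural adaptation in the density model. arXiv:2002.10850.
- NEMIROVSKI, A. (1985). Nonparametric estimation of smooth regression functions. *Soviet Journal of Computer and Systems Sciences*, 23:1–11.
- SALVAI, M. (2009). Global smooth fibrations of $\mathbb R^3$ by oriented lines. *Bulletin of the London Mathematical Society*, 41:155–163.
- SERDYUKOVA, N. (2026). Pointwise minimax lower bounds under a multi-index constraint: the price of an unknown orientation. arXiv:2610.19208.
- STONE, C. J. (1982). Optimal global rates of convergence for nonparametric regression. *Annals of Statistics*, 10:1040–1053.
- TABELOW, K., POLZEHL, J., SPOKOINY, V., AND VOSS, H. U. (2008). Diffusion tensor imaging: structural adaptive smoothing. *NeuroImage*, 39:1763–1773.
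- TAKEDA, H., FARSIU, S., AND MILANFAR, P. (2007). Kernel regression for image processing and reconstruction. *IEEE Transactions on Image Processing*, 16:349–366.
- TSYBAKOV, A. B. (2009). *Introduction to Nonparametric Estimation*. Springer.
- WU, Y. AND MAGGIONI, M. (2026). The Manifold-Index Model: provably and efficiently avoiding the statistical and computational curse of dimensionality. arXiv:2611.20275.
- YUAN, Y., ZHU, H., LIN, W., AND MARRON, J. S. (2012). Local polynomial regression for symmetric positive definite matrices. *Journal of the Royal Statistical Society, Series B*, 74:697–719.
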